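# Generalization Certificates for Unmodified Neural Networks Are Compression Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Most non-vacuous generalization bounds for large neural networks are obtained by compressing the network first. We prove that compressibility is also necessary. Consider any bound that is computed from the trained model and its $n$ training examples, and that is valid for all distributions and all learning algorithms. We show that the models it certifies have a short code. The code describes the unmodified models themselves.

For arbitrary models, the code locates the error set up to an arbitrarily small remainder. For ReLU networks of any fixed depth, on data with Gaussian noise, it determines the input gradient and the first-layer weights, under non-degeneracy conditions on the trained network. Let $m$ be the width and $R$ the normalized margin. For bounds with the usual dependence on confidence, the weights take $O(nR^2+m^2)$ nats whatever the input dimension, and $O(nR^2+m\ln m)$ nats with one hidden layer. The term $nR^2$ is optimal up to a constant. Nothing is assumed about initialization or training.

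## 1 Introduction

A generalization certificate bounds the true error of a trained model without using a test set. For overparameterized neural networks (NNs), certificates based on weight norms (Bartlett, 1998; Bartlett et al., 2017) or robustness (Xu and Mannor, 2012) are usually vacuous. Most non-vacuous ones concern a randomized or compressed version of the network (Dziugaite and Roy, 2017; Zhou et al., 2019; Lotfi et al., 2024).

Than and Phan (2025) objected that such guarantees need not transfer to the network that was actually trained. They asked for a bound on the unmodified model, computed from the training set, with no assumption on the learning algorithm and no need for compressibility. The bound they proposed is false as stated (Section 3.2), but the question behind it remains:

**Can a trained NN be certified from its weights and training set without being compressible?**

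Known negative results exhibit learners and distributions on which certain bounds are loose (Table 1). They do not describe the networks that a new bound could certify. Known converses to Occam's razor do not describe them either, since they replace the given hypothesis by another one. The distinction matters: a network can agree with a very simple classifier on nearly all inputs and still have incompressible weights.

We show that those weights are an obstacle to every certificate. Our contributions are as follows.

- *First*, for any certificate, distribution and model class, the error set of each certified model lies in a set with a short description, up to a remainder of mass $\zeta$. The description grows only like $\ln(1/\zeta)$ (Theorem 1).
- *Second*, we prove a Sudakov-type inequality for deep ReLU networks, which shows that their rare errors carry precise information about them. As a result, the input gradients (Theorem 2) and the weights (Theorem 3) of certified networks are compressible.
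- *Third*, the leading term of the code length is optimal (Theorem 4). Moreover, a sufficiently overparameterized network cannot be certified while it retains any constant correlation with its random initialization, however far training has moved it (Corollary 1).

**Table 1.** Negative results about generalization bounds.

| Work | Bounds covered | Conclusion |
|---|---|---|
| Nagarajan and Kolter (2019) | Two-sided uniform convergence | Fails on constructed tasks |
| Bartlett and Long (2021) | Functions of the model, $n$ and confidence | Sometimes loose for least-norm interpolation |
| Gastpar et al. (2024a) | Functions of the model and sample | Loose for many algorithm–distribution pairs |
| Talwar (2026) | Functions of the sample and the predictions on it | Evaluation needs nearly small support |
| **This work** | Functions of the model and sample | The certified models have a short code |

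*Organization:* Section 2 states the compression theorems. Section 3 examines their tightness, and Section 4 concludes. Proofs are in Appendices A and B, and related work is in Appendix C.

## 2 Compression theorems

*Notations:* $\mathcal Z$ is the space of labeled examples and $\mathcal H$ is a space of models. A model $h$ errs on a set $E_h\subseteq\mathcal Z$. Its true error is $F(P,h)=P(E_h)$, and $F(S,h)$ is its error rate on a sample $S$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\gamma$ for the standard Gaussian measure. All spaces are standard Borel, and all maps and families are Borel. Throughout, $\varepsilon\in(0,1/4)$.

A function $B:\mathcal Z^n\times\mathcal H\to[0,1]$ is a **$\delta$-certificate** if, for every distribution $Q$,
$$\Pr_{S\sim Q^n}\big(\exists h:\ F(Q,h)>B(S,h)\big)\le\delta. \tag{1}$$
We only use (1) for finitely supported $Q$. A bound that holds for every learning algorithm satisfies it, because an algorithm may return a violating model whenever one exists. The certificate may inspect all the weights and use unlimited computation.

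Suppose we are given a set of codewords and a rule saying when a codeword *matches* a model. A family $\mathcal F$ has a **code of length $K$** if, for every probability measure $\pi$ on $\mathcal F$, some codeword matches a set of $\pi$-measure at least $e^{-K}$. For finite $\mathcal F$, greedy selection then gives a codebook of at most $1+e^K\ln|\mathcal F|$ words that matches every member. So for models stored in $p$ bits, an index into the codebook takes at most $K+\ln p+1$ nats.

Fix a $\delta$-certificate $B$, a distribution $P$ and an integer $M$. Lemma 5 defines a set of **typical** training samples, depending only on $(B,P,M)$, of probability at least $1-2\delta e^{n^2/M}$. Code lengths will be proportional to $M$. Two choices are of interest.

- For any certificate, $M=n^2$ gives probability at least $1-6\delta$.
- Standard bounds depend on $\delta$ through a term $O(\sqrt{\ln(1/\delta)/n})$. Taking $\delta=e^{-\varepsilon^2n}$ changes such a bound by $O(\varepsilon)$, and any $M\ge2n/\varepsilon^2$ then gives probability at least $1-2\sqrt\delta$. **For standard bounds, $M=O(n)$.**

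### 2.1 General models

**Theorem 1.** *Let $M\ge4n/\varepsilon^2$ and $\zeta\in(0,1/2)$, and let $S$ be typical. Then $\mathcal H$ has a code of length $2M\ln(2/\zeta)$ whose codewords are sets $G\subseteq\mathcal Z$, where $G$ matches $h$ if*
$$P(G)\le B(S,h)+\varepsilon\qquad\text{and}\qquad P(E_h\setminus G)\le\zeta .$$

The remainder $\zeta$ may be far smaller than both the certificate and the true error. For instance, a model with error $10^{-6}$ and certificate $0.3$ has 99.9% of its errors inside a briefly described set of mass about $0.3$.

The code may depend on $S$, as it does in sample compression. Once $S$ is fixed, one code serves all models, including the outputs of all training runs with all seeds.

### 2.2 Deep networks

Now let examples have the form $(x,y)=(\Psi(s,\xi),y(s))$ with $y\in\{\pm1\}$. The *signal* $s$ has an arbitrary distribution, and the *noise* $\xi\sim N(0,I_d)$ is independent of it. We consider networks with $L$ hidden layers of width $m$, whose output on $x$ can be written as
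$$u_1=b_1(s)+W_1\xi,\qquad u_l=b_l(s)+W_l(u_{l-1})_+,\qquad f=b_0(s)+\langle a,(u_L)_+\rangle . \tag{2}$$
The network errs when $yf\le0$.

For example, take any distribution of $s=(x_0,y)$ and let $x=x_0+\sigma\xi$. Then every feedforward ReLU network of this shape has the form (2). Another example is a Gaussian input whose label depends on a few coordinates. The functions $b_l$ are unrestricted, so the network may have learned any features of the signal.

Let $D_l=\mathrm{diag}(\mathbf 1[u_l>0])$. The backpropagated vectors are $\beta_L=a$ and $\beta_{l-1}=W_l^\top D_l\beta_l$. Fix $\Gamma,R\ge1$. We call $s$ **regular** for $f$ if the following hold for all $1\le l\le L$, with expectations over $\xi$.

- **(R1)** *Bounded norms:* $\|a\|\le1$ and $\|W_l\|\le\Gamma$.
- **(R2)** *No bottleneck:* $\mathbb E\|\beta_l\|_4^4\le\Gamma/m$.
- **(R3)** *Few neurons at the threshold:* $\mathbb E\,\#\{j:|u_{l,j}|\le\kappa\}\le\Gamma\kappa m$ for all $\kappa>0$.
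- **(R4)** *Margin:* $\mathbb E[yf]\le R$.

For $L=1$ with unit rows, (R3) always holds, and (R2) holds when $|a_j|\le\Gamma^{1/4}/\sqrt m$. Gradients are always taken in $\xi$. We compare networks by
$$\Delta_s(f,f')=\big(\mathbb E\|\nabla f-\nabla f'\|^2\big)^{1/2}.$$
By the Poincaré inequality, this also bounds the standard deviation of $f-f'$ given $s$.

**Theorem 2.** *There is $C=C(L,\Gamma,\varepsilon)$ such that the following holds whenever $m\ge CR^2$, $M\ge Cn$ and $S$ is typical. Every family $\mathcal F$ of networks (2) has a code of length $CMR^2$. Its codewords are lists of at most $e^{CR^2}$ members of $\mathcal F$, and a list $(f_i)$ matches $f$ if*
$$\Pr_s\Big(s\text{ is regular for }f\ \text{ and }\ \min_i\Delta_s(f,f_i)>\varepsilon\Big)\le B(S,f)+\varepsilon. \tag{3}$$

We point out three consequences.

- *The certificate counts undescribed signals as errors.* Every regular signal at which the code fails to describe $f$ contributes to $B(S,f)$, even if $f$ classifies it almost perfectly.
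- *Agreement on predictions is not enough.* Two networks with margin $R$ at $s$ that satisfy (R1) disagree there with probability $e^{-\Omega(R^2)}$. The code must still tell them apart if their gradients differ by a constant.
- *Lists are inexpensive.* If $s$ takes $k$ values, as in a Gaussian mixture, another $CkR^2$ nats select one network per component.

### 2.3 Weights

To describe weights, we must exclude neurons that are dead or that cancel each other. Fix $\lambda\in(0,1]$ and one of the two conditions below. A regular $s$ is **identifying** for $f$ if it satisfies that condition.

- **(a)** *Any depth.* With $\psi=D_1\beta_1$, all but at most $\varepsilon^2m/(8\Gamma^2)$ eigenvalues of $\mathbb E[\psi\psi^\top]$ are at least $\lambda/m$.
- **(b)** *One hidden layer.* Here $L=1$ and the rows $w_j$ of $W_1$ are unit vectors. All but at most $\varepsilon^2m/8$ neurons satisfy $|a_j|\ge\lambda/\sqrt m$, $\ |b_{1,j}(s)|\le1/\lambda$ and $\max_{k\ne j}|\langle w_j,w_k\rangle|\le1-\lambda$.

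Let $p(f)$ be the probability that $s$ is identifying for $f$.

**Theorem 3.** *There is $C=C(L,\Gamma,\lambda,\varepsilon)$ such that the following holds whenever $m\ge CR^2$, $M\ge Cn$ and $S$ is typical. The family of networks (2) with $B(S,f)\le p(f)-\varepsilon$ has a code of length*
$$K=CMR^2+Cm^2\ \text{ under (a)},\qquad K=CMR^2+m\ln(2m)\ \text{ under (b)}.$$
*Its codewords are matrices $\hat W$, and $\hat W$ matches $f$ if $\|W_1-\hat W\|_F\le\varepsilon\sqrt m$.*

When $p(f)$ is close to 1, the theorem applies to any non-vacuous certificate, however weak. A generic first layer needs of order $md$ nats at this precision. Under (a), the deeper matrices can also be rounded at a cost of $O(m^2)$ nats.

**Remark 1 (Norm-based bounds).** Take $L=1$ and inputs of norm $O(\sqrt d)$. The classical margin bound at margin $R$ is of order $\sqrt{md/(nR^2)}$ (Bartlett, 1998). So $nR^2$ is below $md$ in exactly the regime where that bound is vacuous. In that regime, no standard bound can do better without exploiting compressibility.

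**Corollary 1.** *Under the conditions of Theorem 3 on $m$ and $M$, let $c=\varepsilon^2/(4\Gamma^2)$ and suppose $K\le cmd$. Let $S\sim P^n$. Let $W^0\in\mathbb R^{m\times d}$ have i.i.d. $N(0,1/d)$ entries, independent of $S$. Let any randomized algorithm produce $f$ from $(S,W^0)$. Then, with probability at least $1-2\delta e^{n^2/M}-2e^{-cmd}$,*
$$\langle W_1,W^0\rangle\ge4\varepsilon m\quad\Longrightarrow\quad B(S,f)>p(f)-\varepsilon .$$

*Proof sketch.* The full proofs are in Appendices A and B. There are three steps.

1. A certificate must also control the error on a fresh sample of size $M$, even for a model chosen after seeing that sample. We reveal the sample one point at a time. Whenever a fraction $\zeta/2$ of the remaining models err on the new point, we keep only those. This cannot happen too often, which gives Theorem 1.
2. Among any $e^{CR^2}$ regular networks with well-separated gradients, one errs on a typical noisy input. This is the main technical step. The networks are nearly linear in a small part of the noise, so Sudakov's inequality applies to that part. Reverse hypercontractivity keeps exponentially many gradients separated at once.
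3. Take $\zeta=e^{-O(R^2)}$. By Step 2, one set $G$ can serve only a few distinct gradient fields. The gradient field then determines the weights.

## 3 Tightness

### 3.1 The code length is optimal

**Theorem 4.** *Let $m\le d/2$ be even, $\varepsilon R^2\ge8$ and $\delta=e^{-2\varepsilon^2n}$. There are a distribution, a $\delta$-certificate and a family $\mathcal F$ of networks with the following properties.*

1. *Every $f\in\mathcal F$ has $p(f)=1$ under (b), with $\Gamma=\lambda=1$.*
2. *With probability at least $1-e^{-n}$, every $f\in\mathcal F$ has $B(S,f)\le2\varepsilon$.*
3. *Every code for $\mathcal F$ in the sense of Theorem 3 has length at least $\min\{\varepsilon nR^2/4,\ md/32\}-1$.*

Here we may take $M=O(n)$, so the term $MR^2$ in Theorem 3 is sharp until it reaches the number of weights. Each training example pays for $\Theta(R^2)$ nats.

**Remark 2 (Dependence on confidence).** The scale $M\asymp n^2/\ln(1/\delta)$ in Theorem 1 is also necessary. Uniformity on $k$ points can be tested against total variation distance $1/16$, with both error probabilities at most $\delta$, from $O(\sqrt{k\ln(1/\delta)}+\ln(1/\delta))$ samples (Diakonikolas et al., 2018). So if $\ln(1/\delta)/n$ is below a small constant, we may take $k\asymp n^2/\ln(1/\delta)$.

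Let $\mathcal Z$ have $k$ points, and let the error sets be all subsets of size $k/4$. Output $5/16$ if the test accepts, and 1 otherwise. This is a $\delta$-certificate. Under the uniform distribution, a random error set has expected mass at least $5/32$ outside any fixed $G$ of mass at most $3/8$. By Hoeffding's inequality, with $\varepsilon=\zeta=1/16$, each $G$ therefore matches only an $e^{-\Omega(k)}$ fraction of the models.

### 3.2 The partition bound

Theorem 2 of Than and Phan (2025) bounds $F(P,h)-F(S,h)$, for $h$ depending on $S$, using only the numbers of training points in the cells of a partition. This is false.

Let $x$ be uniform on $[0,1]$ and $y=1$, and let $h$ predict $1$ only on the training inputs. Then $F(S,h)=0$ and $F(P,h)=1$. With 200 equal cells, $n=1{,}281{,}167$ and the parameters of their experiments, the bound is about $0.26$ with high probability. The error is in Step 2 of the proof in their Appendix A.1, which treats the training points as i.i.d. within each cell after conditioning on the trained model.

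## 4 Conclusion and Discussion

For the networks studied here, compressibility is a condition for being certifiable at all. A network whose weights lack a short code cannot be certified by a better analysis of those weights. One must modify it, use additional data, or make an assumption about how it was produced.

The results have limitations.

- The code is shown to exist, and we give no efficient encoder.
- The constants are not meant for numerical use.
- Regularity and identifiability are hypotheses about the trained network, and we do not prove that a particular optimizer produces them.
- Theorem 4 matches the code length, but does not say that being near a codeword is sufficient for certification.

It remains open whether the term $m^2$ can be removed for deep networks, and what the optimal dependence on $\varepsilon$ is.

## A Proofs for main results

Call $S$ **typical** if
$$\Pr_{T\sim P^M}\big(\exists h:\ F(T,h)>B(S,h)+n/M\big)\le1/2. \tag{4}$$

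**Lemma 5.** *A sample $S\sim P^n$ is typical with probability at least $1-2\delta e^{n^2/M}$.*

*Proof.* Draw $n+M$ i.i.d. examples from $P$, and let $Q$ be their empirical distribution. Form $S$ by choosing $n$ of the $n+M$ indices uniformly with replacement. Given $Q$, we have $S\sim Q^n$. So the event in (1) has probability at most $\delta$.

The indices are independent of the examples. They are distinct with probability at least $(M/(M+n))^n\ge e^{-n^2/M}$. Conditioned on this, $S$ and the remaining examples $T$ are independent samples from $P^n$ and $P^M$, and $F(Q,h)\ge F(T,h)-n/M$ for all $h$. Hence the event in (4) has probability at most $\delta e^{n^2/M}$ over $(S,T)$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** Fix $\pi$. Choose $b$ such that
$$V_0=\{h:\ b\le B(S,h)\le b+\varepsilon/4\}$$
has $\pi(V_0)\ge\varepsilon/5$. Draw $T=(z_1,\dots,z_M)\sim P^M$. For $i=1,\dots,M$, define
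$$G_i=\big\{z:\ \pi(\{h:z\in E_h\}\mid V_{i-1})\ge\zeta/2\big\}.$$
If $z_i\in G_i$, set $V_i=\{h\in V_{i-1}:z_i\in E_h\}$. Otherwise set $V_i=V_{i-1}$. Then $\pi(V_i)\ge(\varepsilon/5)(\zeta/2)^M$ for all $i$. In particular $V_M$ is nonempty, and its members err on every $z_i$ that fell in $G_i$.

Suppose that $P(G_i)>b+\varepsilon$ for every $i$ and every history. Since $G_i$ is determined by $z_1,\dots,z_{i-1}$, the number of $i$ with $z_i\in G_i$ stochastically dominates $\mathrm{Bin}(M,b+\varepsilon)$. By Chebyshev's inequality, it exceeds $(b+\varepsilon/2)M$ with probability at least $1-1/(M\varepsilon^2)\ge3/4$. In that event, any $h\in V_M$ has
$$F(T,h)>b+\varepsilon/2\ge B(S,h)+n/M.$$
This contradicts (4).

So $P(G_i)\le b+\varepsilon$ for some $i$ and some history. By Fubini's theorem and the definition of $G_i$, the mean of $P(E_h\setminus G_i)$ under $\pi(\cdot\mid V_{i-1})$ is at most $\zeta/2$. Thus $G_i$ matches at least half of $V_{i-1}$. This set has $\pi$-measure at least $(\varepsilon/10)(\zeta/2)^M\ge(\zeta/2)^{2M}$. ∎

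**Proof of Theorem 2.** Let $\alpha=\varepsilon/4$.

*Step 1: separated networks cannot all be correct.* At a regular $s$, the function $\xi\mapsto yf$ is $\Gamma^L$-Lipschitz and has mean at most $R$. Apply Lemma 6 with $\eta=c_0\alpha$, and then Lemma 7 with accuracy $\alpha$. The stability hypothesis of Lemma 7 holds once $m\ge CR^2$. We obtain an integer $N_0\le e^{CR^2}$ with the following property:

(∗) If $s$ is regular for $N_0$ networks that are pairwise more than $\alpha$ apart in $\Delta_s$, then one of them errs with probability at least $1-\alpha/2$ over $\xi$.

*Step 2: one set serves few separated networks.* Fix $\pi$ on $\mathcal F$. Apply Theorem 1 with accuracy $\alpha$ and $\zeta=\alpha^2/(4N_0)$. This gives a set $G$ that matches a family of $\pi$-measure at least $e^{-CMR^2}$. Let $\pi'$ be $\pi$ conditioned on that family.

Write $G_s$ and $E_{f,s}$ for the sets of $\xi$ whose example at $s$ lies in $G$ and in $E_f$. Call $s$ *good* for $f$ if it is regular for $f$ and
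$$\gamma(G_s)\le1-\alpha,\qquad\gamma(E_{f,s}\setminus G_s)\le\frac{\alpha}{4N_0}.$$
By Markov's inequality, the first condition fails with probability at most $P(G)+\alpha$. For a matched $f$, the second fails with probability at most $\alpha$. Hence every matched $f$ satisfies
$$\Pr_s(s\text{ is regular but not good for }f)\le B(S,f)+3\alpha. \tag{5}$$
If $s$ is good for $N_0$ networks, the probability that one of them errs is at most $1-\alpha+\alpha/4$. By (∗), they cannot be pairwise more than $\alpha$ apart.

*Step 3: choosing the list.* Let $N=\lceil2N_0/\alpha\rceil$, and draw $f_0,\dots,f_N$ independently from $\pi'$. Call $f_i$ *isolated at $s$* if $s$ is good for $f_i$ and $\Delta_s(f_i,f_j)>\alpha$ for all $j\ne i$. By Step 2, fewer than $N_0$ of these networks are isolated at any $s$. By symmetry, $f_0$ is isolated at $s$ with probability at most $\alpha/2$.

Average over $s$, and fix $f_1,\dots,f_N$ so that this bound still holds. By Markov's inequality, at least half of the $f_0$ under $\pi'$ are isolated on a set of $s$ of probability at most $\alpha$. With (5), these networks satisfy (3). ∎

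**Proof of Theorem 3.** Let $\varepsilon'\le\varepsilon/2$ be given by Lemma 8, and fix $\pi$ on the family. Theorem 2 with accuracy $\varepsilon'$ gives a list of $N\le e^{CR^2}$ members that matches a set of $\pi$-measure at least $e^{-CMR^2}$.

For each matched $f$, the probability that $s$ is identifying and $\min_i\Delta_s(f,f_i)\le\varepsilon'$ is at least
$$p(f)-B(S,f)-\varepsilon'\ge\varepsilon/2.$$
By Fubini's theorem, there are a single $s$ and a single list member $f'$ such that
$$\pi\big(\{f:\ s\text{ is identifying for }f,\ \Delta_s(f,f')\le\varepsilon'\}\big)\ge\frac{\varepsilon}{2N}\,e^{-CMR^2}.$$
Since $p(f')>0$, the network $f'$ satisfies (R1), and under (b) it has unit rows. Lemma 8 gives a set of $e^{Cm^2}$ matrices under (a), or $(2m)^m$ under (b), that contains a match for each such $f$. The matrix that matches the largest measure is the required codeword. ∎

**Proof of Corollary 1.** Fix a typical $S$. Let $\mathcal E$ be the event that the implication fails and $\|W^0\|_F\le2\sqrt m$, and suppose $\Pr(\mathcal E)>0$. Apply Theorem 3 to the law of $f$ given $\mathcal E$. We get a fixed matrix $\hat W$ that matches $f$ with conditional probability at least $e^{-K}$. It satisfies $\|\hat W\|_F\le2\Gamma\sqrt m$.

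On $\mathcal E$, a match implies $\langle\hat W,W^0\rangle\ge4\varepsilon m-2\varepsilon m$. This inner product is a centered Gaussian of variance at most $4\Gamma^2m/d$. So
$$e^{-K}\Pr(\mathcal E)\le\exp\big(-\varepsilon^2md/(2\Gamma^2)\big)=e^{-2cmd},$$
and $\Pr(\mathcal E)\le e^{-cmd}$. Finally, $\Pr(\|W^0\|_F>2\sqrt m)\le e^{-md/2}$, and Lemma 5 bounds the probability that $S$ is not typical. ∎

**Proof of Theorem 4.** Let $s=y$ be a uniform sign and $x=(s,\xi)$. For a matrix $W$ with orthonormal rows, set
$$f_W(s,\xi)=Rs+\frac1{\sqrt m}\sum_{j=1}^m(-1)^j\langle w_j,\xi\rangle_+ .$$
Every $s$ is identifying for $f_W$, which gives Property 1. Also $yf_W$ is 1-Lipschitz in $\xi$ with mean $R$, so $F(P,f_W)\le e^{-R^2/2}$.

Let $W,W'$ be independent and uniformly distributed. Given the earlier rows, each row of $W$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Hence $\mathbb Ee^{\theta\langle W,W'\rangle}\le e^{m\theta^2/d}$, and so $\Pr(\langle W,W'\rangle\ge m/2)\le e^{-md/16}$.

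Put $K_0=\min\{\varepsilon nR^2/4,\ md/32\}$. By a union bound, there are $\lfloor e^{K_0}\rfloor$ such matrices at pairwise Frobenius distance greater than $\sqrt m$. Let $\mathcal F$ be the corresponding family. No codeword matches two of its members, so the uniform measure on $\mathcal F$ gives Property 3.

For $f\in\mathcal F$, define
$$B(S,f)=\min\Big\{1,\ \max_{g\in\mathcal F}F(S,g)+\varepsilon\Big\},$$
and let $B=1$ on all other models. For any $Q$, Hoeffding's inequality for the single member of $\mathcal F$ with the largest error under $Q$ gives (1).

Under $P$, some member errs on at least $\varepsilon n$ training points with probability at most $e^{K_0}2^ne^{-\varepsilon nR^2/2}\le e^{-n}$. This gives Property 2. ∎

## B Supporting theorems and lemmas

### B.1 Gaussian inequalities

For $t\in(0,1)$ and independent standard Gaussian vectors $\xi_1,\xi_2,\xi_2'$, write
$$\xi=\sqrt{1-t^2}\,\xi_1+t\xi_2,\qquad\xi'=\sqrt{1-t^2}\,\xi_1+t\xi_2'. \tag{6}$$
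We use four published facts.

- *Concentration and Poincaré.* If $g$ is $H$-Lipschitz, then $\Pr(g>\mathbb Eg+x)\le e^{-x^2/(2H^2)}$ and $\mathrm{Var}\,g\le\mathbb E\|\nabla g\|^2$.
- *Maurey–Pisier* (Pisier, 1986). For Lipschitz $g$ and $q\ge2$, we have $\|g-\mathbb Eg\|_{L^q}\le\frac\pi2\sqrt q\,\|\nabla g\|_{L^q}$.
- *Sudakov* (see Ledoux and Talagrand, 1991). If $v_1,\dots,v_N$ are pairwise at least $\tau$ apart, then $\mathbb E\max_i\langle v_i,\xi\rangle\ge c\tau\sqrt{\ln N}$, for an absolute $c>0$.
- *Reverse hypercontractivity* (Borell, 1982). For measurable sets $A,A'$,
$$\gamma(A)\,\gamma(A')\le\Pr(\xi\in A,\ \xi'\in A')^{t^2}. \tag{7}$$

### B.2 Stability of the gradient

**Lemma 6.** *For every $L,\Gamma$ and $\eta>0$, there are $t\in(0,1)$ and $C,c>0$ such that, whenever $s$ is regular for $f$,*
$$\Pr\big(\|\nabla f(\xi)-\nabla f(\xi')\|>\eta\big)\le Ce^{-cm}.$$

*Proof.* By (R3), all preactivations are almost surely nonzero, so $\nabla f=\beta_0$ almost surely. Choose $\kappa\in(0,1)$ so that $\mu=(8\Gamma^2\kappa)^{1/4}$ satisfies $(3\Gamma)^L\mu\le\eta$. Put $t=\kappa^{3/2}/(3\Gamma^L)$.

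Primes denote values at $\xi'$. Call an event *rare* if its probability is at most $Ce^{-cm}$, with constants depending only on $L,\Gamma,\eta$.

*Few neurons switch.* By concentration, $\|W_1(\xi-\xi')\|\le3t\Gamma\sqrt m$ outside a rare event. Then $\|u_l-u_l'\|^2\le\kappa^3m$ for all $l$. So at most $\kappa m$ coordinates of $u_l$ move by more than $\kappa$.

Let $\chi(u)=\min\{1,(2-|u|/\kappa)_+\}$. The sum $\sum_j\chi(u_{l,j})$ has mean at most $2\Gamma\kappa m$ by (R3), and it is $(\Gamma^L\sqrt m/\kappa)$-Lipschitz in $\xi$. So outside a rare event, at most $3\Gamma\kappa m$ coordinates have $|u_{l,j}|\le\kappa$. Therefore, outside a rare event, $D_l-D_l'$ has at most $k=4\Gamma\kappa m$ nonzero entries.

*Induction from the output.* Set $\eta_L=0$ and $\eta_{l-1}=\Gamma(2\eta_l+\mu)$. We claim that the event $\|\beta_l-\beta_l'\|>\eta_l$ is rare. This is clear for $l=L$. Assume it for some $l\ge1$.

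Let $\nu(\beta)$ be the largest Euclidean norm of a restriction of $\beta$ to at most $k$ coordinates. This function is 1-Lipschitz, and $\nu(\beta)\le k^{1/4}\|\beta\|_4$. By (R2) and Markov's inequality, the set $A=\{\nu(\beta_l)\le\mu\}$ has $\gamma(A)\ge1/2$.

Let $A'=\{\nu(\beta_l)>\mu+\eta_l\}$. If $\xi\in A$ and $\xi'\in A'$, then $\|\beta_l-\beta_l'\|>\eta_l$, which is rare. By (7), $A'$ is rare too. Now
$$\beta_{l-1}-\beta_{l-1}'=W_l^\top\big[(D_l-D_l')\beta_l+D_l'(\beta_l-\beta_l')\big].$$
Outside a rare event, this has norm at most $\Gamma(\mu+2\eta_l)=\eta_{l-1}$. The claim follows, and $\eta_0\le(3\Gamma)^L\mu\le\eta$. ∎

### B.3 A Sudakov inequality for functions with stable gradients

**Lemma 7.** *There is an absolute $c_0>0$ such that, for every $H\ge1$ and $\alpha,t\in(0,1)$, the following holds with some $C=C(H,\alpha,t)$. Let $R\ge1$, $K=CR^2$ and $N=\lceil e^K\rceil$. Let $f_1,\dots,f_N$ be $H$-Lipschitz functions on $\mathbb R^d$ such that, for all $i\ne j$,*
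$$\mathbb Ef_i\le R,\qquad\mathbb E\|\nabla f_i-\nabla f_j\|^2\ge\alpha^2,\qquad\Pr\big(\|\nabla f_i(\xi)-\nabla f_i(\xi')\|>c_0\alpha\big)\le e^{-CK}.$$
*Then $\Pr(\min_if_i(\xi)>0)\le\alpha/2$.*

*Proof.* Let $\eta=c_0\alpha$, where $c_0\le1/100$ is fixed in Step 3, and let $q=4K$. We take $C$ large enough for each estimate below. Using (6), write
$$f_i(\xi)=\bar f_i+t\langle g_i,\xi_2\rangle+r_i,\qquad\bar f_i=\mathbb E[f_i(\xi)\mid\xi_1],\qquad g_i=\mathbb E[\nabla f_i(\xi)\mid\xi_1].$$

*Step 1: the remainders are small.* By Jensen's inequality,
$$\|\nabla f_i(\xi)-g_i\|_{L^q}\le\|\nabla f_i(\xi)-\nabla f_i(\xi')\|_{L^q}\le\eta+2He^{-C/4}\le2\eta.$$
Given $\xi_1$, the remainder $r_i$ has mean zero, and its gradient in $\xi_2$ is $t(\nabla f_i(\xi)-g_i)$. The Maurey–Pisier inequality gives $\|r_i\|_{L^q}\le\pi t\eta\sqrt q$. By Markov's inequality, each of the bounds
$$\|\nabla f_i(\xi)-g_i\|\le2e\eta,\qquad|r_i|\le18t\eta\sqrt K \tag{8}$$
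fails with probability at most $e^{-4K}$.

*Step 2: the gradients are separated.* Fix $i\ne j$ and let $X=\|\nabla f_i-\nabla f_j\|$. Since $X\le2H$ and $\mathbb EX^2\ge\alpha^2$, the set $A=\{X\ge\alpha/2\}$ has $\gamma(A)\ge3\alpha^2/(16H^2)$.

Let $A'=\{X<\alpha/4\}$. If $\xi\in A$ and $\xi'\in A'$, then one of the two gradients changes by more than $\alpha/8>\eta$ between $\xi$ and $\xi'$. By (7),
$$\gamma(A')\le\frac{16H^2}{3\alpha^2}\big(2e^{-CK}\big)^{t^2}\le e^{-4K}.$$
Take a union bound over all indices and pairs. Except with probability $(N^2+2N)e^{-4K}\le\alpha/8$, the bounds (8) hold for all $i$, and
$$\|g_i-g_j\|\ge\alpha/4-4e\eta\ge\alpha/8\qquad\text{for all }i\ne j. \tag{9}$$

*Step 3: the linear terms dominate.* We have $\mathrm{Var}\,\bar f_i\le H^2$, so $\Pr(\bar f_i>R+4H/\sqrt\alpha)\le\alpha/16$. Except with probability $\alpha/8$, the set
$$I=\{i:\ \bar f_i\le R+4H/\sqrt\alpha\}$$
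therefore has at least $N/2$ elements.

Both $I$ and the event (9) depend only on $\xi_1$. Condition on a value of $\xi_1$ for which $|I|\ge N/2$ and (9) holds. By Sudakov's inequality, $\min_{i\in I}\langle g_i,\xi_2\rangle$ has mean at most $-c_1\alpha\sqrt K$, for an absolute $c_1>0$. Its variance is at most $H^2$. So, except with probability $\alpha/16$, it is at most $-c_1\alpha\sqrt K+4H/\sqrt\alpha$.

Set $c_0=\min\{1/100,\ c_1/36\}$. Outside events of total probability less than $\alpha/2$,
$$\min_if_i(\xi)\le R+\frac{8H}{\sqrt\alpha}-\frac{c_1}2\,t\alpha\sqrt C\,R .$$
This is negative for large $C$. ∎

### B.4 From gradients to weights

**Lemma 8.** *There is $\varepsilon'=\varepsilon'(\Gamma,\lambda,\varepsilon)\in(0,\varepsilon/2]$ with the following property. Fix $s$ and a network $f'$ that satisfies (R1) and, in case (b), has unit rows. Then there is a set of at most $(1+4\Gamma/\varepsilon)^{m^2}$ matrices in case (a), or $(2m)^m$ in case (b), such that the following holds. If $s$ is identifying for $f$ and $\Delta_s(f,f')\le\varepsilon'$, then $W_1$ is within Frobenius distance $\varepsilon\sqrt m$ of this set.*

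*Proof for (a).* Let $\Pi$ project onto the orthogonal complement of the row space of $W_1'$. Then $\Pi\nabla f'=0$ and $\nabla f=W_1^\top\psi$ almost surely. If $(\lambda_i,v_i)$ are the eigenpairs of $\mathbb E[\psi\psi^\top]$, it follows that
$$\sum_i\lambda_i\|\Pi W_1^\top v_i\|^2=\mathbb E\|\Pi\nabla f\|^2\le\varepsilon'^2 .$$
Separate the eigenvalues below $\lambda/m$ from the others. If $\varepsilon'^2\le\lambda\varepsilon^2/8$, we get
$$\|W_1\Pi\|_F^2=\sum_i\|\Pi W_1^\top v_i\|^2\le\frac{\varepsilon^2m}8+\frac{m\varepsilon'^2}{\lambda}\le\frac{\varepsilon^2m}4 .$$
The matrix $W_1(I-\Pi)$ lies in a ball of radius $\Gamma\sqrt m$, inside a space of dimension at most $m^2$ that is determined by $f'$. A minimal $(\varepsilon\sqrt m/2)$-net of this ball is the required set.

*Proof for (b).* Let $\rho=\min\{\lambda,\varepsilon^2/8\}$. Let $J$ be the set of neurons of $f$ that satisfy the three inequalities in (b) and also have $|\langle w_j,w_k'\rangle|\le1-\rho$ for all $k$. We show that $J$ is small. For a frequency $\omega$ to be chosen, define the centered functions
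$$e_j=e^{\mathrm i\omega\langle w_j,\xi\rangle}-e^{-\omega^2/2}.$$

We need two estimates. Let $U,V$ be jointly Gaussian with standard marginals and correlation $\theta$, and let $\varphi$ be the standard normal density. Two integrations by parts give, for $|b|\le1/\lambda$ and large $\omega$,
$$\big|\mathrm{Cov}(e^{\mathrm i\omega U},\mathbf 1[U>-b])\big|\ge\frac{\varphi(b)}\omega-\frac2{\omega^2}-e^{-\omega^2/2}\ge\frac{\varphi(1/\lambda)}{2\omega}. \tag{10}$$
If $|\theta|\le1-\rho$, integrating out the part of $U$ that is independent of $V$ gives, for every $b$,
$$\big|\mathrm{Cov}(e^{\mathrm i\omega U},\mathbf 1[V>-b])\big|=e^{-\omega^2(1-\theta^2)/2}\big|\mathrm{Cov}(e^{\mathrm i\omega\theta V},\mathbf 1[V>-b])\big|\le\omega|\theta|e^{-\omega^2\rho/2}. \tag{11}$$

Since $\nabla f=\sum_ka_k\mathbf 1[u_{1,k}>0]w_k$, for $j\in J$ we can write
$$\mathbb E[e_j(\nabla f-\nabla f')]=a_jc_{jj}w_j+\sum_{k\ne j}a_kc_{jk}w_k-\sum_ka_k'c_{jk}'w_k' .$$
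Here $c_{jj}$ obeys (10), and the other coefficients obey (11).

Regard each term as a vector indexed by $j\in J$, with norm $(\sum_{j\in J}\|\cdot\|^2)^{1/2}$. We have $\|W_1\|,\|W_1'\|\le\Gamma$ and $\|a\|,\|a'\|\le1$, and $\sum_j\langle w_j,w\rangle^2\le\Gamma^2$ for every unit vector $w$. So each of the two sums over $k$ has norm at most $\Gamma^2\omega e^{-\omega^2\rho/2}$.

The Poincaré inequality gives $\mathbb E|\sum_jx_je_j|^2\le\omega^2\Gamma^2\|x\|^2$ for all complex vectors $x$. By duality, applied to each coordinate of the gradient, the left side has norm at most $\omega\Gamma\varepsilon'$. Therefore
$$\frac{\lambda\,\varphi(1/\lambda)}{2\omega}\sqrt{\frac{|J|}m}\le\omega\Gamma\varepsilon'+2\Gamma^2\omega e^{-\omega^2\rho/2}.$$
Choose $\omega$ large, and then $\varepsilon'$ small, so that this forces $|J|\le\varepsilon^2m/8$.

Let $\hat w_j$ be the vector nearest to $w_j$ among the $2m$ vectors $\pm w_k'$. We always have $\|w_j-\hat w_j\|^2\le2$. For all but at most $\varepsilon^2m/4$ neurons, we have $\|w_j-\hat w_j\|^2\le2\rho\le\varepsilon^2/4$. Hence $\|W_1-\hat W\|_F^2\le\varepsilon^2m$, and there are at most $(2m)^m$ possible matrices $\hat W$. ∎

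## C Related work

**Limits of generalization bounds.** The closest results are those of Gastpar et al. (2024a, 2024b). They show that bounds based on the model and the sample cannot be uniformly tight in overparameterized settings, and they study which algorithms admit tight bounds. Our theorems concern every distribution of the stated form, and describe the set of networks on which a bound can be non-vacuous. Talwar (2026) characterizes evaluation on possibly contaminated data from a model's predictions. Our certificates may also read the weights.

**Necessity of compression.** Board and Pitt (1992) and David et al. (2016) show that learnability implies the existence of a compressing learner in broad settings. That learner may output a different hypothesis. Theorem 3 concerns the weights of the given one.

**Certificates with more information.** Bazinet et al. (2026) certify an unmodified network by measuring its disagreement with a certifiable surrogate on fresh unlabeled data. Stability bounds use knowledge of the algorithm. Both fall outside (1). A PAC-Bayes prior centered at the initialization is within our framework once the initialization is fixed, and the code is then relative to it. Corollary 1 concerns certificates that do not rely on such a trusted initialization.

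**Proof techniques.** Replacing a distribution by a finite random sample from it, as in Lemma 5, is a standard device, and Bartlett and Long (2021) used it for generalization bounds. The proof of Theorem 1 follows the idea of the container method (Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015). Milli et al. (2019) showed that exact gradient queries reveal a two-layer ReLU network. Lemma 8 is a mean-square counterpart of that observation.
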